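# Demand Private Coded Caching with Two Files: A Nonlinear Scheme and a Tighter Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study demand private coded caching with two files and $K$ non-colluding users. Lu, Liu and Kang gave a scheme and a converse which, together with an earlier scheme, determine the optimal rate unless $K\ge4$ and the cache size satisfies $\frac2K<M<\frac{2(K-1)}{K+1}$. We improve both bounds inside this range. For every $K\ge5$, we construct a nonlinear scheme, with zero error and perfect privacy, whose rate is strictly below the best known rate for all $\frac2K<M<\frac{3(K+2)}{K(K+1)}$. Their scheme therefore ceases to be optimal exactly at $M=\frac2K$. The gain is small and we do not quantify it. For every $K\ge4$, we prove a converse that is strictly tighter than theirs throughout the unresolved range. The exact tradeoff in that range remains open.

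## I. Introduction

In the coded caching problem of Maddah-Ali and Niesen [1], a server with $N$ files fills the caches of $K$ users before their requests are known. It later answers all requests with one broadcast. The aim is to find the smallest broadcast rate $R$ for each cache size $M$. Yu *et al.* [2] solved the problem for uncoded placement, and Tian [3] gave converse bounds for two files.

Demand privacy requires in addition that no user learn anything about the other users' requests. Wan and Caire [4] and Gurjarpadhye *et al.* [5] obtained private schemes by adding virtual users, and [5] settled the case of two users. Yan and Tuninetti [6] treated colluding users. Lu, Liu and Kang [7] constructed a scheme in which the cache size and rate of [5, Theorem 2] are exchanged, and proved a converse for two files. This settled the case $(N,K)=(2,3)$, and the case $N=2$ with $M\le\frac2K$ or $M\ge\frac{2(K-1)}{K+1}$. Later work covers larger libraries with small caches [8] or large caches [9], multiple demands [10], and two heterogeneous users [11]. To our knowledge, the two-file bounds of [5] and [7] have not been improved.

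In this paper we improve both two-file bounds of [7]. First, for $K\ge5$, we beat the scheme of [7] in the interior of the first segment on which its optimality was undecided. The new scheme uses cosets in a finite orthogonal group. Second, for $K\ge4$, we tighten the converse at every cache size where the known bounds differ.

*Notations:* We write $[a:b]=\{a,\dots,b\}$, $[K]=[1:K]$ and $Y_I=(Y_i)_{i\in I}$. The unit vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-one vector. Logarithms are binary unless written $\ln$.

## II. System Model

We use the model of [5], [7] with $N=2$. The files $W_0,W_1$ are independent and uniform on $F$ bits. The server has private randomness $P$. The demand $\boldsymbol D=(D_1,\dots,D_K)$ is uniform on $\{0,1\}^K$. The files, $P$ and $\boldsymbol D$ are independent.

*1) Placement Phase:* User $k$ stores $Z_k=\phi_k(W_0,W_1,P)$, which has at most $MF$ bits.

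*2) Delivery Phase:* The server broadcasts $X_{\boldsymbol D}=\psi(W_0,W_1,\boldsymbol D,P)$, which has at most $RF$ bits.

Correctness and privacy require, for every $k\in[K]$,
$$H(W_{D_k}\mid Z_k,X_{\boldsymbol D},D_k)=0,\qquad I(D_{[K]\setminus\{k\}};Z_k,X_{\boldsymbol D},D_k)=0 .$$
As in [7], overheads of $o(F)$ bits are neglected. Thus $(M,R)$ is achievable if, for every $\eta>0$, a scheme with parameters $(M+\eta,R+\eta)$ exists for all large $F$. The least achievable rate is denoted by $R^*_K(M)$. It is convex in $M$ by memory sharing.

## III. Main Results and Discussions

We first recall the known bounds. By [7, Theorem 1], the pairs
$$A_t=\Big(\frac{t(K+t-1)}{K(K+1)},\ \frac{2(K+1-t)}{K+1}\Big),\qquad t\in[0:K+1],$$
are achievable. By [5, Theorem 2], so are the same pairs with their coordinates exchanged. Let $R_K^{\rm up}$ be the lower convex envelope of both families. By [7, Theorem 2], achievable pairs satisfy
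$$2k(k+1)M+(k+1)(k+2)R\ge 2k(k+3),\qquad k\in[2:K],\tag{1}$$
and the same inequalities with $M$ and $R$ exchanged. Let $R_K^{\rm low}$ be the bound given by these and by the cut-set bounds $2M+R\ge2$ and $M+2R\ge2$.

Our first result improves the achievable rate.

**Theorem 1.** For two files, $K\ge5$ and $\frac2K<M<\frac{3(K+2)}{K(K+1)}$,
$$R_K^*(M)<\frac{2(K^2+5K-2)-2K(K+1)M}{(K+1)(K+4)}=R_K^{\rm up}(M).\tag{2}$$

*Proof:* See Section IV. ∎

*Remark 1.* The use of cosets and type classes to realize entropies goes back to Chan and Yeung [12], and Mao, Thill and Hassibi [13] used matrix groups to obtain entropies that linear codes cannot have. Our gain comes from forgetting the order of a tuple, a counting effect familiar from Kruskal–Katona-type problems [14]. Encrypted decoding instructions appear in [5], [8], and secret random linear transformations of the caches appear in [9]. Lemma 1 below is a nonlinear version of these devices.

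Our second result improves the converse. Let $c_k=(2k+1)\binom k2+1$.

**Theorem 2.** For two files and $K\ge4$, every achievable pair satisfies, for all $k\in[3:K-1]$,
$$2c_kM+(c_k+2k^2)R\ge 2c_k+4k^2-4k+2,\tag{3a}$$
$$(c_k+2k^2)M+2c_kR\ge 2c_k+4k^2-4k+2,\tag{3b}$$
and also
$$22M+22R\ge37.\tag{3c}$$

*Proof:* See Section V. ∎

*Remark 2.* The proof starts from the chain of submodularity steps used in [3], [7], and combines two ways of ending that chain. Refinements in a similar spirit are known for exact-repair regenerating codes [15], [16].

**Corollary 1.** For $K\ge4$, the bound of Theorem 2 strictly exceeds $R_K^{\rm low}(M)$ for every $\frac2K<M<\frac{2(K-1)}{K+1}$.

**Corollary 2.** For $K\ge5$ and $\frac2K<M<\frac{3(K+2)}{K(K+1)}$, we have $R_K^{\rm low}(M)<R_K^*(M)<R_K^{\rm up}(M)$. In particular, for $K\ge5$, $[0,\frac2K]$ is the longest interval starting at $0$ on which the two-file scheme of [7] is optimal.

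*Proof:* Both corollaries are proved in Appendix B. ∎

*Remark 3.* For $K=4$, the known schemes give $M+R=\frac{17}{10}$ on $[\frac12,\frac65]$. Theorem 2 gives $22M+20R\ge35$, $20M+22R\ge35$ and (3c). The largest gap in rate falls from $\frac1{30}$ to $\frac1{55}$. We do not know whether $R_4^{\rm up}$ is optimal.

## IV. Proof of Theorem 1

We first describe how a single file is encoded. Two pairs of random variables have the same *pattern* if their joint laws agree after the values of each coordinate are relabeled bijectively.

A *configuration* consists of a finite random variable $\Omega$ with rational probabilities, and functions $\alpha_k$ ($k\in[K]$) and $f_S$ ($S\subseteq[K]$) of $\Omega$, such that:

- all pairs $(\alpha_k,f_S)$ with $k\in S$ have one pattern $\Pi_{\rm in}$;
- all pairs $(\alpha_k,f_S)$ with $k\notin S\ne\emptyset$ have one pattern $\Pi_{\rm out}$;
- all pairs $(\alpha_k,f_\emptyset)$ have one pattern $\Pi_\emptyset$.

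It is *balanced* if $\Pi_{\rm out}=\Pi_\emptyset$. Here $\Omega$ is a piece of a file, $\alpha_k$ enters the cache of user $k$, and $f_S$ is broadcast when exactly the users in $S$ request that file. Define
$$h=H(\Omega),\qquad \Delta=H(\Omega\mid\alpha_k,f_S)\quad(k\in S),$$
$$b=H(\Omega\mid f_S)\quad(S\ne\emptyset),\qquad e=H(\alpha_k\mid f_S)\quad(k\notin S\neq\emptyset),$$
$$b_\emptyset=H(\Omega\mid f_\emptyset),\qquad e_\emptyset=H(\alpha_k\mid f_\emptyset),$$
and
$$\Phi=3h-2Kb+\tbinom K2e-2b_\emptyset+Ke_\emptyset .$$
The product of independent configurations is a configuration. Its patterns are the products of the patterns, and all these parameters add. We will see that $\Phi$ measures the position of a scheme relative to the line in (2).

### A. Motivating Example: $K=5$

Let $\Omega$ be a uniform element $g$ of a special orthogonal group on $\mathbb F_p^6$, and let $\alpha_k=gv_k$ for suitable vectors $v_1,\dots,v_5$. For large $p$ there are signals with $(h,b,e)\approx(15,5,1)\log p$. These are the proportions of the point $A_2$, and a signal $f_\emptyset$ of the same kind would give $\Phi\approx0$.

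However, no user has to decode the file from $f_\emptyset$. This signal may therefore forget an even permutation of the five vectors. Doing so raises $b_\emptyset$ by $\log60$, but raises $e_\emptyset$ by only $\log5$. Hence $\Phi$ changes by
$$5\log5-2\log60=\log\tfrac{3125}{3600}<0 .$$
The modified signal has a different pattern from the others, which would reveal that all users made the same request. The general proof removes this difference at an arbitrarily small cost.

### B. General Proof

We use three lemmas. The first turns a configuration into a private scheme.

**Lemma 1.** For a balanced configuration with $h>0$, the following pair is achievable:
$$(M,R)=\Big(\frac{b+e}h,\ \frac{2(h-b)+K\Delta}h\Big).\tag{4}$$

*Proof:* Let $\nu$ be a large multiple of the denominators in the law of $\Omega$. Let $\mathcal T$ be the set of length-$\nu$ sequences whose empirical distribution equals that law, and apply $\alpha_k,f_S$ symbol by symbol.

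Permutations of the positions act transitively on $\mathcal T$. So $(\alpha_k,f_S)$ maps $\mathcal T$ onto a joint type class, with fibers of equal size. By balance, there are two fixed bipartite graphs $E_{\rm in},E_{\rm out}\subseteq\mathcal A\times\mathcal F$ and relabelings $\sigma_{k,S},\tau_{k,S}$ such that
$$\omega\mapsto\big(\sigma_{k,S}\alpha_k(\omega),\ \tau_{k,S}f_S(\omega)\big)\tag{5}$$
maps $\mathcal T$ evenly onto $E_{\rm in}$ if $k\in S$, and onto $E_{\rm out}$ otherwise. For $k\in S$, extend (5) to a bijection $\chi_{k,S}:\mathcal T\to E_{\rm in}\times[d_0]$.

The vertices in $\mathcal F$ have constant degrees $d_{\rm in}$ and $d_{\rm out}$ in the two graphs. Put $d=d_{\rm in}d_{\rm out}$. Up to $o(\nu)$,
$$\log|\mathcal T|=\nu h,\quad\log|\mathcal F|=\nu(h-b),\quad\log d=\nu(b-\Delta+e),\quad\log d_0=\nu\Delta .\tag{6}$$

Identify the range of each $\alpha_k$ with $\mathcal A$, and let $\mathcal H$ be the set of all colorings $\Lambda:\mathcal A^2\to[d]$. Given $f,f'\in\mathcal F$ and a color, call $(\alpha,\alpha')$ a *candidate* if it has that color, $(\alpha,f)\in E_{\rm in}$ and $(\alpha',f')\in E_{\rm out}$. Let $\lambda(\Lambda)\le d$ be the largest number of candidates over all $f,f'$ and colors. By the union bound, the fraction of colorings with $\lambda(\Lambda)\ge\nu$ is at most $|\mathcal F|^2d/\nu!$, which tends to $0$. Hence the average of $\lceil\log\lambda(\Lambda)\rceil$ over $\mathcal H$ is $o(\nu)$.

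*Placement Phase.* Let $J$ be the least multiple of $|\mathcal H|$ with $|\mathcal T|^J\ge2^F$. For $n=0,1$, the server draws $r_n$ uniformly from $[0:|\mathcal T|^J-1]$ and computes
$$\widetilde W_n=\big\lfloor (W_n|\mathcal T|^J+r_n)/2^F\big\rfloor .$$
This number is uniform on $[0:|\mathcal T|^J-1]$, which we identify with $\mathcal T^J$. It leaves at most two consecutive values for $W_n$. The server applies a secret uniform permutation $\pi_n$ of $\mathcal T$ to each of its $J$ blocks, obtaining $\omega_{n,1},\dots,\omega_{n,J}$.

Divide the block indices into $|\mathcal H|$ equal groups. For each $k$, the server draws a secret uniform ordering $(\Lambda_{k,i})_i$ of $\mathcal H$. For each block $j$ in group $i$, user $k$ stores
$$\Lambda_{k,i}\big(\alpha_k(\omega_{0,j}),\alpha_k(\omega_{1,j})\big).$$
It also stores a private one-time pad for the message described below. All random choices are independent.

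*Delivery Phase.* Let $S_n=\{k:D_k=n\}$, and let $\theta_n$ be a secret uniform bijection from the range of $f_{S_n}$ to $[|\mathcal F|]$. The server broadcasts all labels $\theta_nf_{S_n}(\omega_{n,j})$.

Consider a user $k$, and put $n=D_k$ and $n'=1-n$. Let $\Lambda'_{k,i}$ be $\Lambda_{k,i}$ expressed in the relabeled arguments $\big(\sigma_{k,S_n}\alpha_k(\omega_{n,j}),\sigma_{k,S_{n'}}\alpha_k(\omega_{n',j})\big)$. Encrypted with the pad of user $k$, the server sends:

1. the maps $\tau_{k,S_n}\theta_n^{-1}$, $\tau_{k,S_{n'}}\theta_{n'}^{-1}$ and $\chi_{k,S_n}\pi_n$, and the list $(\Lambda'_{k,i})_i$;
2. for each block, the rank of the true pair among the candidates, in $\lceil\log\lambda(\Lambda'_{k,i})\rceil$ bits, and the $[d_0]$-component of $\chi_{k,S_n}(\omega_{n,j})$;
3. the parity of the integer $W_n$.

The list $(\Lambda'_{k,i})_i$ runs through $\mathcal H$ once. So this message has a fixed length, equal to $J(\nu\Delta+o(\nu))$ plus a constant independent of $F$. By (6), letting $F\to\infty$ and then $\nu\to\infty$ gives (4).

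*Decoding.* Item 1, the cache and the broadcast give the candidates in each block. Item 2 then gives $\chi_{k,S_n}(\omega_{n,j})$. Inverting $\chi_{k,S_n}\pi_n$ gives $\widetilde W_n$, and item 3 gives $W_n$.

*Privacy.* Fix $\boldsymbol D$. The four objects in item 1 are independent and uniform on sets that do not depend on $\boldsymbol D$. For each block, take $\chi_{k,S_n}(\omega_{n,j})$ and the image of $\omega_{n',j}$ under (5) with $S=S_{n'}$. These block data are i.i.d. uniform on $E_{\rm in}\times[d_0]\times E_{\rm out}$, and independent of item 1.

The cached colors, the broadcast labels, item 2 and $\widetilde W_n$ are functions of item 1 and the block data. These functions depend on $\boldsymbol D$ only through $n$. The conditional law of item 3 depends only on $\widetilde W_n$. The user's own pad and the other users' ciphertexts are independent uniform strings. Thus the law of $(Z_k,X_{\boldsymbol D})$ depends only on $D_k$. ∎

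The second lemma makes the example precise for all $K\ge5$.

**Lemma 2.** For $K\ge5$ there is a configuration $\mathcal G$ with $\Delta=0$ and $\Phi<0$, each of whose patterns is uniform on the edges of a biregular bipartite graph.

*Proof:* Fix a prime $p>20K$. The dot product on $V_0=\{x\in\mathbb F_p^K:\sum_ix_i=0\}$ is nondegenerate. Let $V$ be the orthogonal sum of $V_0$ and a hyperbolic plane, and let $a_\emptyset$ be a nonzero isotropic vector of that plane. Put
$$v_k=\mathbf e_k-\tfrac1K\mathbf 1+a_\emptyset,\qquad k\in[K].$$
These vectors are linearly independent and orthogonal to $a_\emptyset$. They satisfy $\langle v_k,v_k\rangle=1-\frac1K\ne0$ and $\sum_kv_k=Ka_\emptyset$.

For $S\neq\emptyset$, choose $a'$ with $\langle a',v_k\rangle=1$ for $k\in S$ and $\langle a',v_k\rangle=0$ otherwise. Then $\langle a',a_\emptyset\rangle=|S|/K\ne0$. The vector
$$a_S=a'-\frac{\langle a',a'\rangle}{2\langle a',a_\emptyset\rangle}\,a_\emptyset$$
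is isotropic and has the same products with the $v_k$ as $a'$.

Let $G=SO(V)$. By the standard order formulas [17], its order is $p^{r^2}\prod_{i=1}^r(p^{2i}-1)$ if $\dim V=2r+1$, and $p^{r(r-1)}(p^r\pm1)\prod_{i=1}^{r-1}(p^{2i}-1)$ if $\dim V=2r$. Since $\dim V=K+1\ge6$, both give $|G|\le p^{\binom{K+1}2}$.

For a nonzero isotropic $a$, let $L_a$ be the group of isometries that preserve the line $\mathbb F_pa$ and act trivially on $a^\perp/\mathbb F_pa$. Write $a^\perp=\mathbb F_pa\oplus V'$. On $a^\perp$, an element of $L_a$ has the form
$$a\mapsto ca,\qquad x\mapsto x+\xi(x)a\quad(x\in V'),$$
with $c\ne0$ and $\xi$ a linear functional. Each such map extends to exactly one isometry of $V$. Indeed, the image of an isotropic vector outside $a^\perp$ is fixed up to a multiple of $a$ by its inner products, and isotropy fixes that multiple. The extension is triangular with diagonal $c,1,\dots,1,c^{-1}$. Hence $L_a\le G$ and $|L_a|=(p-1)p^{K-1}$. Two further facts are needed.

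- If $v\in a^\perp\setminus\mathbb F_pa$, its $L_a$-orbit is $v+\mathbb F_pa$, of size $p$.
- If $\langle v,a\rangle\ne0$ and $g\in L_a$ fixes $v$, then $g$ is the identity. For $x\in a^\perp$ we have $gx=x+ta$ for some $t$, and $\langle gx,v\rangle=\langle x,v\rangle$ forces $t=0$.

Let $\Gamma\le G$ consist of the even permutations of the coordinates of $V_0$, acting trivially on the hyperbolic plane. It permutes the $v_k$ transitively and normalizes $L_{a_\emptyset}$. It acts faithfully on $a_\emptyset^\perp/\mathbb F_pa_\emptyset$, so it meets $L_{a_\emptyset}$ trivially. Thus $L_{a_\emptyset}\Gamma$ is a group of order $|L_{a_\emptyset}|K!/2$, and the orbit of $v_k$ under it has size $Kp$.

Let $\Omega=g$ be uniform on $G$, and define
$$\alpha_k=gv_k,\qquad f_S=gL_{a_S}\quad(S\ne\emptyset),\qquad f_\emptyset=gL_{a_\emptyset}\Gamma .$$
Each pair $(\alpha_k,f_S)$ is uniform on one $G$-orbit, which is a biregular graph.

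The pairs $(v_k,a_S)$ with $k\in S$ are linearly independent pairs with a common Gram matrix. The same holds for the pairs with $k\notin S\ne\emptyset$. By Witt's theorem [17], an isometry between subspaces of $V$ extends to $V$. Conjugation by such extensions shows that $\Pi_{\rm in}$ and $\Pi_{\rm out}$ are well defined. Conjugation by $\Gamma$ does the same for $\Pi_\emptyset$.

The facts above give $\Delta=0$ and
$$h\le\tbinom{K+1}2\log p,\qquad b=\log\big((p-1)p^{K-1}\big),\qquad e=\log p,$$
$$b_\emptyset=b+\log(K!/2),\qquad e_\emptyset=e+\log K .$$
Therefore
$$\Phi\ln2\le2(K+1)\ln\frac p{p-1}-\ln\frac{(K!/2)^2}{K^K}.$$
The first term is at most $\frac{2(K+1)}{20K}\le0.12$. The ratio $(K!/2)^2/K^K$ equals $1.152$ at $K=5$, and is multiplied by $(K+1)/(1+\frac1K)^K>1$ when $K$ increases by one. Since $\ln1.152>0.14$, we get $\Phi<0$. ∎

The configuration $\mathcal G$ is not balanced. The third lemma repairs this while keeping a gain.

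**Lemma 3.** For $K\ge5$ there is a balanced configuration with $4\Phi+K(K+1)(K+4)\Delta<0$.

*Proof:* See Appendix A. ∎

We now prove the theorem. Let
$$\ell(M,R)=2K(K+1)M+(K+1)(K+4)R-2(K^2+5K-2).$$
Substitution gives $\ell(A_t)=2(t-2)(t-3)\ge0$. The pair $A_{K+1-t}$ with exchanged coordinates equals $A_t+\frac{t(K+1-t)}{K(K+1)}(1,-1)$, and $\ell$ increases in the direction $(1,-1)$. Hence $R_K^{\rm up}$ is the line $\ell=0$ between $A_2$ and $A_3$. This is the equality in (2).

In a balanced configuration, $b_\emptyset=b$ and $e_\emptyset=e$. So the pair (4) satisfies
$$h\,\ell(M,R)=4\Phi+K(K+1)(K+4)\Delta .$$
By Lemmas 1 and 3, some achievable pair lies strictly below the line $\ell=0$. The convex function $R_K^*$ lies on or below this line between $A_2$ and $A_3$. If it touched the line at an interior point, it would lie on or above the line everywhere, a contradiction. This proves Theorem 1.

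## V. Proof of Theorem 2

Fix a private scheme. We symmetrize it as in [3], by running independent copies for all permutations of users and files on separate parts of the files. This preserves privacy and $(M,R)$.

Let $X_S$ be the signal when the users in $S$ request $W_1$ and the others request $W_0$. By [7, Lemma 1], the law of $(X_{\boldsymbol d},Z_k,W_{d_k})$ depends on $\boldsymbol d$ only through $d_k$. Hence $H(X_S)$ is the same for all $S$, and $H(X_S\mid W_0)$ is the same for all $S\ne[K]$.

The inequalities (3) have positive coefficients, so we may replace $M$ and $R$ by $H(Z_k)/F$ and $H(X_S)/F$. Note that $c_k\ge2k^2$ for $k\ge3$. It follows that (3) holds if $M\ge2$ or $R\ge2$, so we assume $M,R<2$.

For a collection $\mathcal V$ of caches and signals, define
$$\mu(\mathcal V)=1-\min\{1,H(\mathcal V\mid W_0)/F\}.$$
Truncating a nondecreasing submodular function preserves submodularity. So $\mu$ is nonnegative, nonincreasing and supermodular, and $\mu(\emptyset)=1$.

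If $i\in S$, then $(Z_i,X_S)$ determines $W_1$, so $\mu(\mathcal V,Z_i,X_S)=0$. Supermodularity gives
$$\mu(\mathcal V)\ge\mu(\mathcal V,Z_i)+\mu(\mathcal V,X_S),\qquad i\in S.\tag{7}$$
If $i\notin S$, we call $Z_i$ and $X_S$ *compatible*. They determine $W_0$, so
$$\mu(Z_i,X_S)\ge\delta:=2-M-R,\qquad i\notin S.\tag{8}$$

Let $\beta_Z=\mu(Z_i)$, and let $\beta_X=\mu(X_S)$ for $S\ne[K]$. Independence of the files gives $H(Y\mid W_0)+H(Y\mid W_1)\ge H(Y)$ for every $Y$. For $Y=Z_i$ and $Y=X_{\{1\}}$, the two terms on the left are equal by symmetry and privacy. Together with (7) for $\mathcal V=\emptyset$, this gives
$$\beta_Z\le1-\tfrac M2,\qquad\beta_X\le1-\tfrac R2,\qquad\beta_Z+\beta_X\le1.\tag{9}$$

**Lemma 4.** For $\beta\in\{\beta_X,\beta_Z\}$ and $k\in[3:K-1]$,
$$c_k\delta\le2k-1+(c_k-2k^2)\beta .\tag{10}$$

*Proof:* Put $s=\beta-\delta$, and choose variables as follows.

| Case | $Y_1,\dots,Y_k$ | $B$ | $B'$ |
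|---|---|---|---|
| $\beta=\beta_X$ | $Z_1,\dots,Z_k$ | $X_\emptyset$ | $X_{\{K\}}$ |
| $\beta=\beta_Z$ | $X_\emptyset,X_{\{2\}},\dots,X_{\{k\}}$ | $Z_1$ | $Z_K$ |

Suppose $\mu(C)=\beta$ and $C$ is compatible with $Y_j$ for all $j\in I$. Supermodularity and (8) give
$$\mu(Y_I,C)\ge\beta-|I|s .\tag{11}$$
This applies to $C=B$ and $C=B'$ for every $I\subseteq[k]$. Next, (7) for $\mathcal V=\{B\}$ and the pair $(Z_K,X_{\{K\}})$, together with (8), gives
$$\mu(B,B')\le s.\tag{12}$$
We also have
$$\mu(Y_I)-\mu(Y_I,Y_i)\ge\beta-|I|s,\qquad I\subseteq[1:i-1].\tag{13}$$
To see this, apply (7) to $\mathcal V=Y_I$ and the pair $(Z_i,X_{\{i\}})$. One member of this pair is $Y_i$, and (11) applies to the other. The only exception is $Y_1=X_\emptyset$. There (13) reads $1-\beta_X\ge\beta_Z$, which is part of (9).

Let $\Sigma=\sum_{j=0}^{k-1}(\beta-js)$ and $\gamma=\beta-(k-1)s$. Telescoping (13) in increasing order of the indices gives
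$$\mu(Y_{[k]})\le1-\Sigma,\qquad\mu(Y_I)\le1-\Sigma+\gamma\quad\text{if }|I|=k-1.\tag{14}$$
For $|I|=k-1$, supermodularity and (11) also give $\mu(Y_I)\ge2\gamma-\mu(Y_I,B,B')$. Summing over the $k$ such sets,
$$\sum_{|I|=k-1}\mu(Y_I,B,B')\ge k(\Sigma+\gamma-1).$$
On the other hand, supermodularity gives
$$\sum_{|I|=k-1}\big[\mu(Y_I,B,B')-\mu(Y_{[k]},B,B')\big]\le\mu(B,B')-\mu(Y_{[k]},B,B').$$
By (12), (14) and monotonicity, $\sum_{|I|=k-1}\mu(Y_I,B,B')\le s+(k-1)(1-\Sigma)$. Comparing the two bounds,
$$2k-1\ge(2k-1)\Sigma+k\gamma-s=2k^2\beta-c_ks ,$$
which is (10). ∎

Substituting $\beta_X\le1-\frac R2$ into (10) gives (3a), and $\beta_Z\le1-\frac M2$ gives (3b). Finally, $\min\{\beta_X,\beta_Z\}\le\frac12$, so (10) with $k=3$ gives $22\delta\le7$. This is (3c), and Theorem 2 is proved.

## VI. Conclusions

For two files and at least five users, the known virtual-user schemes are not optimal: a nonlinear scheme beats them immediately beyond $M=\frac2K$. For at least four users, the previous converse is loose throughout the range it left unresolved. It remains open whether the known schemes can be beaten for $K=4$ or on the other unresolved segments, and how large the gain can be.

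## Appendix A: Proof of Lemma 3

We combine $\mathcal G$ with linear configurations that have $\Phi=0$. Some of their signals are re-encoded so that every user sees both nonlinear patterns of $\mathcal G$, whether or not $S$ is empty.

### A. Linear configurations

A pattern is *split*, written $\mathrm{Sp}(u,c,v)$, if it is that of $\alpha=(x,z)$ and $f=(z,y)$, where $x,z,y$ are independent and uniform on sets of sizes $u,c,v$. Products of split patterns are split. Two homomorphic images of a uniform element of a finite abelian group form a split pair, because their joint support is a disjoint union of equal complete bipartite graphs.

The following is the delivery of [2], written for one file in exterior algebra (compare the determinant codes of [18]). Let $\Omega=w=(w_T)_{|T|=j}$ be uniform on $\bigwedge^j\mathbb Z_q^K$. Put $\mathbf 1_S=\sum_{i\in S}\mathbf e_i$ and
$$\alpha_k=(w_T)_{T\ni k},\qquad f_S=\mathbf 1_S\wedge w\quad(S\ne\emptyset).$$
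Call the result $\mathcal L_j^+(q)$ if $f_\emptyset=w$, and $\mathcal L_j^-(q)$ if $f_\emptyset$ is constant.

The variable $\alpha_k$ is equivalent to the contraction $\iota_kw$. The expression $\iota_k(\mathbf 1_S\wedge w)+\mathbf 1_S\wedge\iota_kw$ equals $w$ if $k\in S$, and $0$ otherwise. In particular $\Delta=0$.

For $S\ne\emptyset$, the vector $\mathbf 1_S$ belongs to a basis. So the kernel of $f_S$ is $\mathbf 1_S\wedge\bigwedge^{j-1}\mathbb Z_q^K$, of size $q^{\binom{K-1}{j-1}}$. For $k\notin S$, its image under $\iota_k$ is $\mathbf 1_S\wedge\bigwedge^{j-2}\mathbb Z_q^{[K]\setminus\{k\}}$, of size $q^{\binom{K-2}{j-2}}$, and it is trivial if $j=1$. For $k\in S$, counting shows that $\alpha_k$ and $f_S$ are independent.

We thus obtain configurations with split patterns and the following parameters, in units of $\log q$.

| | $h$ | $b$ | $e$ | $b_\emptyset$ | $e_\emptyset$ | $(b_\emptyset-b,\ e_\emptyset-e)$ |
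|---|---|---|---|---|---|---|
| $\mathcal L_1^-$ | $K$ | $1$ | $0$ | $K$ | $1$ | $\mathbf p$ |
| $\mathcal L_2^+$ | $\binom K2$ | $K-1$ | $1$ | $0$ | $0$ | $-\mathbf p$ |
| $\mathcal L_2^-$ | $\binom K2$ | $K-1$ | $1$ | $\binom K2$ | $K-1$ | $\mathbf p'$ |
| $\mathcal L_3^+$ | $\binom K3$ | $\binom{K-1}2$ | $K-2$ | $0$ | $0$ | $-\mathbf p'$ |

Here $\mathbf p=(K-1,1)$ and $\mathbf p'=\big(\binom{K-1}2,K-2\big)$. Every row has $\Phi=0$.

### B. Putting the nonlinear patterns in a standard form

Call a law of $\big((x,z),(z',y)\big)$ on $(\mathcal X\times\mathcal Z)\times(\mathcal Z'\times\mathcal Y)$ *twisted* if both $(x,z,y)$ and $(x,z',y)$ are uniform. Such a law is produced from independent uniform $x,z,y$ by a channel $\kappa(z'\mid x,z,y)$. For each fixed $(x,y)$, this channel takes a uniform $z$ to a uniform $z'$.

Let $m$ be large and $\epsilon=1/\lfloor m^{1/4}\rfloor$. All $o(m)$ terms below refer to fixed $K$ and $\mathcal G$.

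Consider either of the patterns $\Pi_{\rm out},\Pi_\emptyset$ of $\mathcal G$. Let its alphabets be $\mathcal A_1$ and $\mathcal F_1$, with degree $u$ at the $f$-vertices and degree $v$ at the $\alpha$-vertices. Let $\Pi$ be its $m$-th power. Take $|\mathcal X|$ to be the largest power of $|\mathcal A_1|$ not exceeding $\max\{1,u^m/m^2\}$. Take $|\mathcal Y|$ to be the largest power of $|\mathcal F_1|$ not exceeding $\max\{1,v^m/m^2\}$.

Identify $\mathcal A_1^m$ with $\mathcal X\times\mathcal Z$, and $\mathcal F_1^m$ with $\mathcal Z'\times\mathcal Y$, by uniformly random bijections. If $|\mathcal X|>1$, the number of neighbors of a given $f$ that have a given $x$ is hypergeometric with mean at least $m^2$. Chernoff's bound holds for sampling without replacement [19]. So this number exceeds $1+\epsilon$ times its mean with probability at most $\exp(-\epsilon^2m^2/3)$. The same holds for $\alpha$ and $y$. There are only $2^{O(m)}$ such events, so we can fix identifications under which, everywhere,
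$$\Pi(x\mid f)\le\frac{1+\epsilon}{|\mathcal X|},\qquad\Pi(y\mid\alpha)\le\frac{1+\epsilon}{|\mathcal Y|}.$$

The $(x,z,y)$- and $(x,z',y)$-marginals of $\Pi/(1+\epsilon)$ are then dominated by the uniform laws. The two deficits have the same $(x,y)$-marginal, so they can be coupled independently given $(x,y)$. This gives a rational law $Q$ such that $(\Pi+\epsilon Q)/(1+\epsilon)$ is twisted. The $\alpha$- and $f$-marginals of $Q$ are uniform, because those of $\Pi$ and of the mixture are.

For every $k\notin S$, fix a relabeling that takes $(\alpha_k,f_S)$ in $\mathcal G^m$ to the appropriate $\Pi$. Put $\zeta=\epsilon/(1+K\epsilon)$, and define $\mathcal G^*$ as the following mixture.

- With probability $1-K\zeta$, use $\mathcal G^m$.
- For each $i\in[K]$, with probability $\zeta$, draw $\alpha_1,\dots,\alpha_K$ independently and uniformly. If $i\in S$, draw $f_S$ independently and uniformly. If $i\notin S$, draw $f_S$ from the appropriate $Q(\cdot\mid\alpha_i)$, using the relabeling for $(i,S)$.

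The variable $\Omega$ records the case chosen and everything drawn in it. Let $U$ be the uniform product law. For $k\in S$, the pattern of $(\alpha_k,f_S)$ is $(1-K\zeta)\Pi_{\rm in}^m+K\zeta U$. For $k\notin S$, it is
$$(1-K\zeta)(\Pi+\epsilon Q)+(K-1)\zeta U,$$
which is twisted. So $\mathcal G^*$ is a configuration with twisted patterns $\Pi^*_{\rm out}$ and $\Pi^*_\emptyset$. Its entropies differ from those of $\mathcal G^m$ by $O(\zeta m+1)=o(m)$.

In each of the two twisted patterns,
$$H(z\mid x,z',y)=H(\alpha\mid f)-\log|\mathcal X|=o(m),\qquad H(z'\mid x,z,y)=H(f\mid\alpha)-\log|\mathcal Y|=o(m).\tag{15}$$
Hence also $\log|\mathcal Z|-\log|\mathcal Z'|=o(m)$. From now on, $\mathcal X,\mathcal Z,\mathcal Z',\mathcal Y,\kappa$ refer to $\Pi^*_{\rm out}$. The same symbols with subscript $\emptyset$ refer to $\Pi^*_\emptyset$.

### C. Producing $\Pi^*_\emptyset$ when $S\neq\emptyset$

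Start from $\mathcal L_1^-(|\mathcal Z_\emptyset|)\times\mathcal L_2^+(q)$ with $q=|\mathcal X_\emptyset||\mathcal Y_\emptyset|$. Denote the data of the two factors by $(z_1,\dots,z_K)$ and $w$.

For $k\notin S\neq\emptyset$, the second factor has pattern $\mathrm{Sp}\big(q,q^{K-2},q^{\binom{K-2}2}\big)$. We can therefore separate a uniform component $x_{k,S}\in\mathcal X_\emptyset$ of its $\alpha_k$ and a uniform component $y_{k,S}\in\mathcal Y_\emptyset$ of its $f_S$. These are independent of each other and of the remaining pair, which is split.

For $k\in S$, let $(x_{k,S},y_{k,S})$ be a constant value given which both conditional entropies in (15), for $\Pi^*_\emptyset$, are $o(m)$. Such a value exists by averaging.

For every $S\ne\emptyset$ and every $k$, draw $z'_{k,S}$ from $\kappa_\emptyset(\cdot\mid x_{k,S},z_k,y_{k,S})$ with fresh randomness, and include it in $\Omega$. In $f_S$, replace $\mathbf 1_S\wedge(z_k)_k$ by $\mathbf 1_S\wedge(z'_{k,S})_k$, computed modulo $|\mathcal Z'_\emptyset|$. Call the result $\mathcal B_1$.

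The new part of $f_S$ is equivalent to the symbols $z'_{i,S}$ for $i\notin S$, together with the differences $z'_{i,S}-z'_{j,S}$ for $i,j\in S$. Given $w$, the pairs $(z_i,z'_{i,S})$ are independent across $i$ and have uniform marginals. The patterns are therefore as follows.

- For $k\in S$, the variables $\alpha_k$ and $f_S$ are independent and uniform, on sets whose sizes do not depend on $k$ or $S$.
- For $k\notin S\ne\emptyset$, the pair $\big((x_{k,S},z_k),(z'_{k,S},y_{k,S})\big)$ has law $\Pi^*_\emptyset$. The other $K-2$ new symbols are uniform and independent of $(w,z_k,z'_{k,S})$. So the pattern is $\Pi^*_\emptyset$ times a split pattern.
- For $S=\emptyset$, the pattern is unchanged and split.

By (15), all parameters have changed by $o(m)$. Thus $\mathcal B_1$ is a configuration whose $\Phi$ and $\Delta$ are $o(m)$.

### D. Producing $\Pi^*_{\rm out}$ when $S=\emptyset$

Start from $\mathcal L_2^-(|\mathcal X|)\times\mathcal L_2^+(|\mathcal Z|)\times\mathcal L_2^+(|\mathcal Y|)$, with coordinates $x_T,z_T,y_T$ indexed by the two-element sets $T\subset[K]$. Choose a permutation $\rho$ of these sets with $\rho(T)\cap T=\emptyset$. It exists because disjointness defines a regular bipartite graph of positive degree, which has a perfect matching.

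Draw $z'_T$ from $\kappa(\cdot\mid x_T,z_T,y_{\rho(T)})$ with fresh randomness, and include it in $\Omega$. Replace $f_\emptyset=(z_T,y_T)_T$ by $(z'_T,y_T)_T$. Call the result $\mathcal B_2$.

Fix $k$. The $K-1$ pairs $\big((x_T,z_T),(z'_T,y_{\rho(T)})\big)$ with $T\ni k$ are independent with law $\Pi^*_{\rm out}$. None of these $y_{\rho(T)}$ belongs to $\alpha_k$. The $z'_T$ with $T\not\ni k$ are uniform and independent of the rest of $(\alpha_k,f_\emptyset)$. The remaining $y$-coordinates form an independent split pair.

So the pattern of $\mathcal B_2$ for $S=\emptyset$ is $(\Pi^*_{\rm out})^{K-1}$ times a split pattern. Its other patterns are unchanged and split. By (15), its $\Phi$ and $\Delta$ are $o(m)$.

### E. Matching the split factors

The product $\mathcal C=(\mathcal G^*\times\mathcal B_1)^{K-1}\times\mathcal B_2$ has
$$\Phi=(K-1)m\,\Phi(\mathcal G)+o(m),\qquad\Delta=o(m).$$
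Since $\Phi(\mathcal G)<0$, we can fix $m$ so that $4\Phi+K(K+1)(K+4)\Delta<0$. With $\Theta=(\Pi^*_{\rm out}\times\Pi^*_\emptyset)^{K-1}$, the patterns of $\mathcal C$ have the form
$$\Pi_{\rm out}=\Theta\times\mathrm{Sp}(u,c,v),\qquad\Pi_\emptyset=\Theta\times\mathrm{Sp}(u',c',v').\tag{16}$$
Both patterns involve the same $\alpha_k$, so $uc=u'c'$. Moreover,
$$(b_\emptyset-b,\ e_\emptyset-e)=\Big(\log\frac{cv}{c'v'},\ \log\frac{u'}u\Big).$$

The integer vectors $\mathbf p,\mathbf p'$ have determinant $\binom{K-1}2$. By Cramer's rule there are positive integers $q_1,\dots,q_4$ with
$$\tbinom{K-1}2(b_\emptyset-b,\ e_\emptyset-e)+\mathbf p\log\frac{q_1}{q_2}+\mathbf p'\log\frac{q_3}{q_4}=(0,0).$$
Consider
$$\mathcal C^{\binom{K-1}2}\times\mathcal L_1^-(q_1)\times\mathcal L_2^+(q_2)\times\mathcal L_2^-(q_3)\times\mathcal L_3^+(q_4).$$
Its patterns again have the form (16), with a power of $\Theta$ as the common factor, and now $b_\emptyset=b$ and $e_\emptyset=e$. Hence $u=u'$, $uc=u'c'$ and $cv=c'v'$, so the split factors coincide and the configuration is balanced. Its $\Phi$ and $\Delta$ are $\binom{K-1}2$ times those of $\mathcal C$. This proves Lemma 3. ∎

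## Appendix B: Proof of Corollaries 1 and 2

The points $C_j=\big(\frac2j,\frac{2(j-1)}{j+1}\big)$ and their mirror images $C_j'$ lie on the convex curve $(M+2)(R+2)=8$. Inequality (1) with index $k$ is tight at $C_k$ and $C_{k+1}$, and $C_2=C_3'$. The cut-set bounds are tangents to the curve. So on $[\frac2K,\frac{2(K-1)}{K+1}]$, the graph of $R_K^{\rm low}$ is the polygon $C_K,\dots,C_3,C_3',\dots,C_K'$.

For $k\in[3:K-1]$, the left side of (3a) minus its right side equals $0$ at $C_{k+1}$ and $-\frac{4(k-1)}{k(k+1)}$ at $C_k$. Hence (3a) excludes the whole edge $C_kC_{k+1}$ except $C_{k+1}$, and (3b) does the same for the mirror edge. On the edge $C_3C_3'$ we have $M+R=\frac53<\frac{37}{22}$, so (3c) excludes it. This proves Corollary 1.

For $K\ge5$ we have $\frac{3(K+2)}{K(K+1)}<\frac{2(K-1)}{K+1}$. Corollary 2 therefore follows from Theorem 1, Corollary 1, and the optimality of the scheme of [7] on $[0,\frac2K]$ [7, Corollary 1]. ∎
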